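# On the Generalization Error of Manhattan Non-negative Matrix Factorization: A Proof Without Covering Numbers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu and Tao proved that the expected and empirical reconstruction errors of Manhattan non-negative matrix factorization (MahNMF) differ by $\mathcal O(\sqrt{mr\ln(mn)/n})$, uniformly over the bases. Their proof, like the proofs of the corresponding bounds for other factorizations, passes through a finite cover of the loss class. We give a shorter proof that tests one random matrix of bases. If a sample is misleading for some matrix, then it is misleading on a whole shrunken copy of the set of bases, and the probability of hitting that copy is known exactly. The only auxiliary result is Hoeffding's inequality. One tail bound results, from which both parts of the theorem of Liu and Tao follow by substitution, with the same or better constants.**

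***Index Terms*—Non-negative matrix factorization, Manhattan distance, generalization error, estimation error, convexity.**

## I. Introduction

High-dimensional data are often summarized by a few bases learned from a sample. Non-negative matrix factorization (NMF) [1] approximates $n$ observations in $\mathbb R_+^m$ by non-negative combinations of $r$ non-negative vectors. Manhattan NMF (MahNMF), proposed by Guan et al. [2], measures the residual in the $\ell_1$ norm in order to withstand outliers. Because the bases are fitted to the sample, their performance on new data is usually controlled by a bound that holds for all bases at once.

Maurer and Pontil [3] obtained such bounds for coding schemes in Hilbert spaces. Vainsencher et al. [4] gave a short argument for dictionary learning: choose a norm on matrices, cover the dictionaries by small balls, carry the cover to the loss class by a Lipschitz estimate, and take a union bound. Gribonval et al. [5] and Liu et al. [6] applied this scheme to many other factorizations. For MahNMF, the main theorem of Liu and Tao [7, Theorem 2] consists of a tail bound and a confidence bound. Both rest on counting a grid of matrices, and the tail bound also uses Pollard's symmetrization inequality. Two questions arise:

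1) Can the theorem be proved without a cover?
2) Can one argument give both of its parts?

We answer both affirmatively. The normalized bases form a convex set $\mathcal W$ of dimension $d=(m-1)r$. Shrinking $\mathcal W$ by a factor $\varepsilon$ towards any of its points gives a set on which the reconstruction error is nearly constant, and a uniformly random matrix lands in that set with probability exactly $\varepsilon^d$. It therefore suffices to control the error at this one random matrix, which is independent of the sample.

The ingredients have earlier sources. Bounding a random supremum through the measure of the set where it is nearly attained is the method of Salem and Zygmund [8] for random trigonometric polynomials; see also Kahane [9]. Shrinking a simplex towards its best point is the device of Blum and Kalai [10] for universal portfolios. Averaging over a fixed distribution on parameters also underlies PAC-Bayesian bounds [11] and weighted covering numbers [12]. Our contribution is to observe that the first two ideas together give the theorem of [7], constants included, in a few lines.

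Section II fixes the setting. Section III states the generalization and estimation error bounds, and Section IV adds a brief bound on the approximation error. All proofs are in Section V, and Section VI concludes.

## II. Problem Setup

### A. Notation

As in [7], the dimensions satisfy $1\le r<m$, so $m\ge2$. The observations $x_1,\dots,x_n$ are independent copies of a random vector $x\in\mathbb R_+^m$ with $\|x\|_1\le R$, where $R>0$.

### B. MahNMF

The *reconstruction error* of $x$ with bases $W\in\mathbb R_+^{m\times r}$ is

$$f_W(x)=\min_{h\in\mathbb R_+^r}\|x-Wh\|_1 .$$

Multiplying a column of $W$ by a positive number leaves $f_W$ unchanged. Following [7], we work with the *$\ell_1$-normalized bases*

$$\mathcal W=\{W\in\mathbb R_+^{m\times r}:\text{ every column of }W\text{ sums to }1\}.$$

This is a product of $r$ simplices, so it is compact and convex, of dimension $(m-1)r$. We need only the following facts about the loss.

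**Lemma 1:** Let $W,U\in\mathcal W$, $0\le\varepsilon\le1$ and $\|x\|_1\le R$. Then $0\le f_W(x)\le R$ and

$$|f_{(1-\varepsilon)W+\varepsilon U}(x)-f_W(x)|\le4\varepsilon R .$$

Moreover, $f_W(x)$ is jointly continuous in $(W,x)$ on this domain.

### C. Estimation Error and Approximation Error

The expected and empirical reconstruction errors, and the gap between them, are

$$\mathcal R(W)=Ef_W(x),\qquad \mathcal R_n(W)=\frac1n\sum_{i=1}^nf_W(x_i),\qquad D(W)=|\mathcal R(W)-\mathcal R_n(W)|.$$

The *generalization error* is

$$\Delta=\max_{W\in\mathcal W}D(W).$$

Let $W_r$ and $W_{n,r}$ minimize $\mathcal R$ and $\mathcal R_n$ over $\mathcal W$, respectively. The *estimation error* is $\mathcal R(W_{n,r})-\mathcal R(W_r)$, and the *approximation error* is $\mathcal R(W_r)$. By the continuity in Lemma 1, these extrema are attained, and $D$ is jointly continuous in the bases and the sample.

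## III. Generalization and Estimation Error Bounds

Everything in this section comes from one inequality. Since its proof uses no special feature of the simplex, we allow convex constraints on the bases.

**Theorem 1:** Let $\mathcal K\subseteq\mathcal W$ be a fixed non-empty compact convex set whose affine hull has dimension $d$. For all $0<\varepsilon\le1$ and $t\ge0$,

$$P\Big\{\max_{W\in\mathcal K}D(W)\ge t+8\varepsilon R\Big\}\le2\varepsilon^{-d}\exp\Big(-\frac{2nt^2}{R^2}\Big).\tag{1}$$

Two choices of $(\varepsilon,t)$ give the main theorem of Liu and Tao. We state it uniformly in $W$, which is the form they prove and use.

**Theorem 2 ([7, Theorem 2]):** For every $\xi>0$,

$$P\{\Delta\ge\xi\}\le8\Big(\frac{16mR}{\xi}\Big)^{mr}\exp\Big(-\frac{n\xi^2}{32R^2}\Big).\tag{2}$$

For every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\Delta\le R\sqrt{\frac{mr\ln(2mnR)}{2n}}+\frac2n+R\sqrt{\frac{\ln(2/\delta)}{2n}}.\tag{3}$$

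In (3) it is understood that $2mnR\ge1$, so that the right-hand side is defined. The hypothesis $n\ge8R^2/\xi^2$ made in [7] is not needed.

For $0<\xi\le R$, the proof gives the following strengthening of (2):

$$P\{\Delta\ge\xi\}\le2\Big(\frac{16R}{\xi}\Big)^{(m-1)r}\exp\Big(-\frac{n\xi^2}{2R^2}\Big).\tag{4}$$

The exponential rate is sixteen times that of (2), and the base of the power no longer involves $m$.

The estimation error bound follows as usual.

**Theorem 3 ([7, Theorem 3]):** With probability at least $1-\delta$, the estimation error is at most twice the right-hand side of (3).

The table compares the proof with the original one and with the argument of [4], which is the shortest earlier route to a bound of this type that we know.

| Step | Liu and Tao [7] | Argument of [4] | This paper |
|---|---|---|---|
| Stability of the loss | Entrywise rounding | Lipschitz bound in a matrix norm | Lemma 1 |
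| Size of the set of bases | Build and count a grid | Cite a covering estimate for normed balls [13] | Volume scales as $\varepsilon^d$ |
| Passage to all bases | Cover of the loss class and union bound; symmetrization for (2) | Cover of the loss class and union bound | Fubini's theorem |

All three use a stability estimate and concentration for fixed bases. The saving is the whole discretization step. The usual covering estimate for normed balls is itself deduced from volume scaling, by way of a maximal packing, whereas we apply volume scaling directly.

Convexity also keeps every matrix in the argument normalized. This avoids a difficulty in [7], where a coefficient bound proved for normalized bases is also needed for grid matrices that need not be normalized.

We do not treat the separate Rademacher bound of order $\sqrt{m^2r^3/n}$ in [7, Theorem 1], which is not used for the estimation error there.

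## IV. Approximation Error Bound

Liu and Tao [7, Theorem 4] also derive $\mathcal R(W_r)\le\mathcal O(r^{-1/m})$ from the asymptotic theory of quantization. This upper bound has a direct proof, valid for every $r<m$.

**Theorem 4:** The approximation error satisfies

$$\mathcal R(W_r)\le\Big(1-\frac rm\Big)R\le R\,r^{-1/m}.$$

The accompanying optimality statement in [7] is argued under additional constraints on the representations. We do not assert it.

## V. Proofs

### A. Auxiliary Result

We use Hoeffding's inequality [14]. If $Y_1,\dots,Y_n$ are independent and identically distributed with values in $[0,R]$, then for every $t\ge0$,

$$P\Big\{\Big|EY_1-\frac1n\sum_{i=1}^nY_i\Big|\ge t\Big\}\le2\exp\Big(-\frac{2nt^2}{R^2}\Big).\tag{5}$$

### B. Proof of Lemma 1

For $W\in\mathcal W$ and $h\ge0$ we have $\|Wh\|_1=\|h\|_1$. The choice $h=0$ has error at most $R$, while any $h$ with $\|h\|_1>2R$ has error greater than $R$. Hence $0\le f_W(x)\le R$, and for every $W\in\mathcal W$ the minimum may be taken over the same compact set $\{h\ge0:\|h\|_1\le2R\}$, as also observed in [7]. This gives the continuity.

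For $h$ in this set, replacing $W$ by $(1-\varepsilon)W+\varepsilon U\in\mathcal W$ moves $Wh$ by

$$\varepsilon\|Uh-Wh\|_1\le2\varepsilon\|h\|_1\le4\varepsilon R .$$

The minimum therefore changes by at most $4\varepsilon R$. ■

### C. Proof of Theorem 1

Draw $V$ uniformly from $\mathcal K$, with respect to $d$-dimensional volume and independently of the sample. (If $d=0$, then $V$ is the only point of $\mathcal K$.) Let $B$ be the event in (1).

Fix a sample in $B$, and take $W\in\mathcal K$ with $D(W)\ge t+8\varepsilon R$. On the set

$$(1-\varepsilon)W+\varepsilon\mathcal K,$$

Lemma 1 shows that $\mathcal R$ and $\mathcal R_n$ each differ from their values at $W$ by at most $4\varepsilon R$. Hence $D\ge t$ throughout this set. The set lies in $\mathcal K$ by convexity and is a translate of $\varepsilon\mathcal K$, so it contains $V$ with probability $\varepsilon^d$. Averaging over the sample gives

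$$P\{D(V)\ge t\}\ge\varepsilon^dP(B).$$

Now fix $V$ instead and apply (5) to $Y_i=f_V(x_i)$. Averaging over $V$ gives

$$P\{D(V)\ge t\}\le2\exp(-2nt^2/R^2).$$

Together these inequalities prove (1). ■

### D. Proof of Theorem 2

Apply (1) with $\mathcal K=\mathcal W$ and $d=(m-1)r$. Note that $\Delta\le R$ always.

If $\xi>R$, the left-hand side of (2) is zero. Otherwise, take $t=\xi/2$ and $\varepsilon=\xi/(16R)$. This gives (4), and each factor on the right of (4) is at most the corresponding factor in (2).

If $4nR<1$, then $\Delta\le R<2/n$ and (3) holds. Otherwise, take

$$\varepsilon=\frac1{4nR},\qquad t=R\sqrt{\frac{d\ln(4nR)+\ln(2/\delta)}{2n}}.$$

The right-hand side of (1) equals $\delta$, so $\Delta\le t+2/n$ with probability at least $1-\delta$. Now (3) follows from $d\le mr$, $4\le2m$ and $\sqrt{a+b}\le\sqrt a+\sqrt b$. ■

### E. Proof of Theorem 3

By the definitions of $\Delta$ and $W_{n,r}$,

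$$\mathcal R(W_{n,r})\le\mathcal R_n(W_{n,r})+\Delta\le\mathcal R_n(W_r)+\Delta\le\mathcal R(W_r)+2\Delta .$$

Now apply (3). ■

### F. Proof of Theorem 4

Let the columns of $W$ be the standard unit vectors of the $r$ coordinates of $x$ with the largest means. Then $f_W(x)$ is the sum of the other $m-r$ coordinates, so

$$\mathcal R(W_r)\le\mathcal R(W)\le(1-r/m)\,E\|x\|_1\le(1-r/m)R .$$

Finally, $1-r/m\le e^{-r/m}\le e^{-(\ln r)/m}=r^{-1/m}$. ■

## VI. Conclusions

The generalization theorem for MahNMF follows from estimating one probability in two ways: the probability that a random matrix of bases has a large gap between its expected and empirical errors. Convexity bounds it from below and Hoeffding's inequality bounds it from above. The comparison gives both bounds of Liu and Tao, strengthens their tail bound, and applies unchanged to any closed convex family of normalized bases, with that family's own dimension.
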